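\documentclass[letterpaper,onecolumn,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}

\title{Poisson Matrix Completion with Dark Entries:\\ The Limits of Tuning the Likelihood}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how accurately nuclear-norm regularized Poisson maximum likelihood can complete a $d_1$-by-$d_2$ matrix from $m$ counts, when entries may be as small as $\beta$ and the regularization is chosen in the best possible way. With $\rho=r\max\{d_1,d_2\}/m$, we bound the mean square error by a constant times $\min\{\rho/\beta,\rho^{1/2}\}$ for matrices of rank $r$, and by a constant times $\min\{\sqrt{\rho/\beta},\rho^{1/3}\}$ over the corresponding nuclear norm ball. Both bounds are sharp once $r$ exceeds a fixed power of $1/\rho$. A single matrix forces this error along the whole regularization path, except possibly at very weak regularization under very sparse sampling. Since the rates $\rho$ and $\rho^{1/2}$ are attainable for every $\beta$, the likelihood loses a polynomial factor even when tuned by an oracle. A smaller polynomial loss persists at constant rank. The sharp example is built from a binary linear code, and it turns overfitting of the dark entries into a large bias on the bright ones.
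\end{abstract}

\section{Introduction}

Recovering a low-rank intensity matrix from counts of some of its entries is a basic task in photon-limited imaging. Cao and Xie \cite{CX15,CX16}, building on one-bit matrix completion \cite{DPBW}, proposed maximizing the Poisson likelihood under a nuclear norm constraint or penalty. A distinctive feature of their theory is a floor $\beta>0$ on the entries, which they interpret as a minimum signal-to-noise ratio. Their bound on the mean square error (MSE) per entry is of order $\beta^{-2}\sqrt\rho\,\log(d_1d_2)$, where $\rho=r\max\{d_1,d_2\}/m$. It says little about a scene with both bright and nearly dark regions.

Other likelihood analyses reach the faster rate $\rho$, up to logarithms, and also use a floor. Lafond \cite{Lafond} assumes a bounded low-rank matrix of log-intensities, and Soni et al.\ \cite{Soni} penalize the complexity of a discrete set of candidates. McRae and Davenport \cite{MD} showed that singular value thresholding reaches the rate $\rho$ with no floor, and pointed to the poor conditioning of the likelihood at small intensities. So the estimation problem does not need a floor. These results do not tell us whether the regularized likelihood needs one, or whether it only needs a better choice of its tuning parameter.

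In this paper we ask what the floor costs the \emph{best-tuned} regularized likelihood. The answer is that the error grows as $\beta$ decreases and then saturates. It saturates at $\rho^{1/2}$ for matrices of rank $r$, where $\rho$ is attainable, and at $\rho^{1/3}$ on the nuclear norm ball, where $\rho^{1/2}$ is attainable. Our lower bounds hold simultaneously along the regularization path. They therefore cover cross-validation, and even tuning with knowledge of the true matrix. They match the upper bounds when $r\ge\rho^{-3}$ and $r\ge\rho^{-3/2}$, respectively. For smaller $r$ we prove a polynomial loss but do not determine its exponent.

The main difficulty is that dark entries seem too small to matter. Missing entries of size $\tau$ altogether costs only $\tau^2$ in MSE, whereas sharpness requires a cost of order $\tau$. We construct a matrix in which the dark entries are rigidly tied to a fraction of about $\tau$ of bright ones. When the estimator overfits the former, it must make an error of constant size on the latter.

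The closest earlier idea is due to Salakhutdinov and Srebro \cite{SS}. Under non-uniform sampling, they exhibit two diagonal blocks that need incompatible nuclear norm penalties. We borrow this layout, with uniform sampling and unequal brightness. Bellec \cite{Bellec} bounds the error of penalized least squares from below, including under data-driven tuning, by treating small and large penalties separately, and we follow that division. Suboptimality of likelihood methods over specially built classes is classical \cite{BM,Chatterjee}, and Spitzer et al.\ \cite{Spitzer} compare the Poisson likelihood with Gaussian surrogates at low dose in a diagonal model. Our construction turns a Fourier identity into a matrix with controlled singular values, a device from communication complexity \cite{Sherstov,ShiZhu}. To our knowledge, the lower bounds below and the transfer of error from dark to bright entries are new.

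Section \ref{sec:model} defines the estimators and Section \ref{sec:bounds} states the bounds. Section \ref{sec:alg} gives a simple repair, and Section \ref{sec:example} constructs the hard matrices. The proofs are in the appendices.

We write $N=d_1d_2$ and $d=\max\{d_1,d_2\}$, and we normalize throughout: $\langle A,B\rangle=N^{-1}\sum_{ij}A_{ij}B_{ij}$, and $|A|_F$, $|A|_*$, $|A|_{\op}$ are the Frobenius, nuclear and spectral norms of $A/\sqrt N$. Thus $|X-M|_F^2$ is the MSE per entry, and $\langle A,B\rangle\le|A|_{\op}|B|_*$. The all-ones matrix is $J$, and $\one_E$ is the indicator matrix of a set $E$ of entries. Products and quotients of matrices are entrywise, except in Lemma \ref{lem:polar}. A scalar added to a matrix is added to every entry. Positive constants $c,C,c_0,C_0,\dots$ depend only on the upper bound $\alpha$ on the entries, and $c,C$ may change from line to line.

\section{Formulation}\label{sec:model}

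Fix $\alpha\ge1$ and $0\le\beta<\alpha$, and let $\Gamma=[\beta,\alpha]^{d_1\times d_2}$. For an integer $r\geq1$, consider the classes
\[
\cS=\{X\in\Gamma:|X|_*\le\alpha\sqrt r\},\qquad \cS_0=\{X\in\Gamma:\rank X\le r\}\subset\cS .
\]
The first is the candidate set of \cite{CX15}, except that we allow $\beta=0$. Given $M\in\Gamma$, the counts $Y_{ij}\sim\mathrm{Poisson}(M_{ij})$ are independent. We see them on a set $\Omega$ that contains each entry independently with probability $p=m/N$, independently of $Y$. Put
\[
\omega=\one_\Omega/p,\qquad n=m/d=p\min\{d_1,d_2\},\qquad \rho=r/n .
\]
We assume throughout that $d\ge3$, $n\ge\log^6d$ and $\rho\le1$.

The negative log-likelihood, divided by $m$ and up to an additive constant, is $f(X)=\langle\omega,X-Y\log X\rangle$, with $0\log0=0$. The two programs of \cite{CX15} are
\begin{align}
\widehat M&\in\arg\min_{X\in\cS}f(X),\label{eq:con}\\
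\widehat M_\lambda&\in\arg\min_{X\in\Gamma}\ f(X)+\lambda|X|_*,\qquad\lambda\ge0.\label{eq:pen}
\end{align}
Our results concern exact solutions, with ties broken in any measurable way. By Slater's condition, a minimizer of $f$ over $\{X\in\Gamma:|X|_*\le R\}$, for any $R>\beta$, solves (\ref{eq:pen}) for some data-dependent $\lambda\ge0$. A statement about all solutions of (\ref{eq:pen}) thus also covers all such radii.

\section{Performance Bounds}\label{sec:bounds}

With the convention $\rho/0=\infty$, define
\[
\psi=\min\{\sqrt{\rho/\beta},\ \rho^{1/3}\},\qquad \psi_0=\min\{\rho/\beta,\ \rho^{1/2}\}.
\]

\begin{theorem}[Upper bound]\label{thm:upper}
There are constants $C_0,C$ such that the following hold with $\lambda=C_0/\sqrt{n\tau}$.
\begin{enumerate}
\item If $M\in\cS$ and $\tau=\max\{\beta,\rho^{1/3}\}$, then $\E|\widehat M_\lambda-M|_F^2\le C\psi$. Also $\E|\widehat M-M|_F^2\le C\psi$.
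\item If $M\in\cS_0$ and $\tau=\max\{\beta,\rho^{1/2}\}$, then $\E|\widehat M_\lambda-M|_F^2\le C\psi_0$.
\end{enumerate}
\end{theorem}

The proof compares the estimator with a copy of $M$ whose entries have been raised to at least $\tau$. As in \cite{MD}, a sharp spectral norm inequality avoids a logarithmic factor. Our main result is the following converse.

\begin{theorem}[Lower bound for every tuning]\label{thm:lower}
There is a constant $c_0$ such that the following holds when $\beta,\rho\le c_0$. Take any row of the table whose condition is met.
\begin{center}
\begin{tabular}{cccl}
row & class & condition & \quad rate $\varphi$\\ \hline
1 & $\cS$ & $r\ge\rho^{-3/2}$ & $\psi$\\
2 & $\cS_0$ & $r\ge\rho^{-3}$ & $\psi_0$\\
3 & $\cS$ & $r\ge1$ & $\min\{\sqrt{\rho/\beta},\rho^{2/5}\}$\\
4 & $\cS_0$ & $r\ge4$ & $\min\{\rho/\beta,\rho^{2/3}\}$
\end{tabular}
\end{center}
The class contains a matrix $M$ such that, with probability at least $1-C/d\ge1/2$,
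\begin{equation}\label{eq:lower}
|\widehat M_\lambda-M|_F^2\ge c\min\{\varphi,p\}\qquad\text{for all $\lambda\ge0$ and all solutions of (\ref{eq:pen}).}
\end{equation}
On the same event, whatever the value of $p$, the error is at least $c\varphi$ for every solution with $\lambda\ge C/\sqrt n$ and for every solution with $|\widehat M_\lambda|_*\le c\sqrt n$.
\end{theorem}

The proof uses a dark block, whose nonzero entries are mostly of size $\tau$, and a textured block of constant brightness. A penalty above $c/\sqrt{n\tau}$ oversmooths the texture. A smaller penalty lets the estimator fit individual counts in the dark block, which takes nuclear norm. The optimality conditions then give a budget: the fitted intensity plus the penalty paid cannot much exceed the total count. Hence a constant fraction of the intensity of the dark block goes missing. In rows 1 and 2, the construction forces this deficit onto a few bright entries.

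\begin{remark}
In rows 1 and 2 with $p\ge\varphi$, the two theorems determine the worst-case risk of oracle tuning up to constants. For $\beta=0$, an MSE of $\varepsilon$ at rank $r$ then corresponds to $m\asymp rd/\varepsilon^2$ observations, although order $rd/\varepsilon$ suffices for other methods. For instance, let $d_1=d_2=d$, $p=1/2$, $r=\lceil d^{4/5}\rceil$ and $\beta\le d^{-1/10}$. On one matrix of rank at most $r$, the entire path has MSE at least $cd^{-1/10}$, while $Cd^{-1/5}$ is attainable.
\end{remark}

\begin{remark}
Rows 3 and 4 match Theorem \ref{thm:upper} when $\beta\ge\rho^{1/5}$ and $\beta\ge\rho^{1/3}$, respectively. So the factors $\beta^{-1/2}$ and $\beta^{-1}$ are exact even at constant rank. Two cases remain open. For small $r$ and $\beta=0$, the best-tuned exponent of $\rho$ is only located in $[1/3,2/5]$ on $\cS$ and in $[1/2,2/3]$ on $\cS_0$. For $p\ll\varphi$, we do not exclude a better solution that has both $\lambda<C/\sqrt n$ and nuclear norm above $c\sqrt n$. In the constrained form, the latter means using a rank parameter at least of order $m/d$.
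\end{remark}

For the radius prescribed in \cite{CX15}, neither restriction is needed.

\begin{theorem}[Lower bound at the prescribed radius]\label{thm:con}
If $\beta,\rho\le c_0$, there is $M\in\cS$ such that, with probability at least $1-C/d$, every solution of (\ref{eq:con}) satisfies $|\widehat M-M|_F^2\ge c\psi$.
\end{theorem}

\section{Algorithm}\label{sec:alg}

The loss can be removed without changing the solver. Add an independent $\mathrm{Poisson}(1)$ variable to each observed count, solve (\ref{eq:pen}) over the box $[1,\alpha+1]^{d_1\times d_2}$ with $\lambda=C/\sqrt n$ for a suitable $C$, and subtract $J$. Call the result $\widetilde M$. Offsets in the Poisson likelihood are familiar in imaging \cite{YF,HMW}. The point here is that degrading the data improves the worst-case exponent of the method.

\begin{corollary}\label{cor}
For every $\beta\ge0$, we have $\E|\widetilde M-M|_F^2\le C\sqrt\rho$ on $\cS$ and $\E|\widetilde M-M|_F^2\le C\rho$ on $\cS_0$.
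\end{corollary}

These are the orders of the minimax lower bounds in \cite{CX15} and \cite{MD}.

\section{A hard example}\label{sec:example}

Let $e_i$ be the largest power of two not exceeding $d_i/2$, so that $e_i>n/4$. Fix two $e_1$-by-$e_2$ blocks $R_1,R_2$ with no common row or column. Each holds a fraction $\kappa\in(1/16,1/4]$ of the entries. Let $\theta$ be a small constant, chosen in Lemma \ref{lem:path}, and let $\tau$ be a power of two with
\begin{equation}\label{eq:tau}
\theta^{-2}\max\{\beta,n^{-1/2}\}\le\tau\le\theta .
\end{equation}

Two matrices $(A,Q)$ supported on $R_1$ form a \emph{dark pair} if
\begin{itemize}
\item[(D1)] $0\le A\le1/2$, and $A=\tau$ on a set $D$ containing at least a quarter of $R_1$;
\item[(D2)] $Q\ge0$ and $|Q-\one_{R_1}|_{\op}\le2/\sqrt n$;
\item[(D3)] $\langle J,A\rangle\le\langle Q,A\rangle\le\tau$.
\end{itemize}
By (D2), the weights $Q$ correctly measure the total intensity on $R_1$ of any matrix of moderate nuclear norm. Put $q=|Q\one_{\{A>0\}}|_F$. A deficit of order $\tau$ in that intensity will cost $\tau^2/q^2$ in MSE, so we want $q$ small. The \emph{flat pair} $A=\tau\one_{R_1}$, $Q=\one_{R_1}$ has $q\le1$.

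To do better, choose $\ell$ with $n/8<2^\ell\le n/4$. Label the rows of $R_1$ by $x\in\mathbb F_2^\ell$ and its columns by $y\in\mathbb F_2^\ell$, using all labels equally often. For $a\in\mathbb F_2^\ell$, let $H_a$ equal $(-1)^{\sum_ta_tx_ty_t}$ on $R_1$ and zero elsewhere. Let $\cC\subset\mathbb F_2^\ell$ be a linear code of size $1/\tau$ containing the all-ones word $\bar1$. Define the disjoint sets
\[
B=\{H_a=1\text{ for all }a\in\cC\},\qquad D=\{H_{\bar1}=-1\}.
\]
Then $\one_B=\tau\sum_{a\in\cC}H_a$ and $\one_D=(H_0-H_{\bar1})/2$. The \emph{coded pair} is
\begin{equation}\label{eq:coded}
A=\tfrac12\one_B+\tau\one_D=\frac\tau2\Big(H_0+\sum_{a\in\cC\setminus\{\bar1\}}H_a\Big),\qquad Q=H_0+H_{\bar1}=2\,\one_{R_1\setminus D}.
\end{equation}
The component $H_{\bar1}$ has by far the largest rank, and it cancels between the bright set $B$ and the dark set $D$. Thus $A$ has much lower rank than either of its two parts. Moreover $Q$ ignores $D$ entirely, which gives $q^2\le2\tau$ for a suitable code (Lemma \ref{lem:code}).

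For the second block, take a power of two $k$ with $1\le k\le n/8$, a Hadamard matrix $H$ of order $k$, and $0<\delta\le1/2$. Fill $R_2$ with $\left(\begin{smallmatrix}H&-H\\-H&H\end{smallmatrix}\right)$, repeating all rows equally often and all columns equally often. Call the result $S$, extended by zero. It has zero row and column sums and $k$ equal nonzero singular values, so $|S|_*=\sqrt{\kappa k}$. The hard matrix is
\begin{equation}\label{eq:M}
M=\theta\tau J+A+\theta(\one_{R_2}+\delta S).
\end{equation}
Its entries lie in $[\theta\tau,1]\subset[\beta,\alpha]$, and those on $R_2$ lie in $[\theta/2,2\theta]$.

\appendices

\section{Spectral norm of a random matrix}

We use the following result of \cite{BvH,LvHY}; see also \cite[Lemma 3]{MD}. Here $\|\cdot\|$ is the unnormalized spectral norm.

\begin{theorem}\label{thm:bvh}
Let $W$ be a $d_1$-by-$d_2$ matrix with independent centered entries, of variance at most $s^2$ and absolute value at most $b$. For an absolute constant $C$ and all $t\ge0$,
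\[
\mathbb P\{\|W\|\ge4s\sqrt d+t\}\le2d\exp\big(-t^2/(Cb^2)\big).
\]
\end{theorem}

\begin{lemma}\label{lem:op}
Let each $U_{ij}$ be a function of $Y_{ij}$ and possibly of an independent random sign $\epsilon_{ij}$. Suppose $\E U_{ij}^2\le v^2$ and $|U_{ij}|\le vn^{1/4}(1+Y_{ij})$. Then $|\omega U-\E U|_{\op}\le Cv/\sqrt n$ with probability at least $1-d^{-10}$.
\end{lemma}

\begin{proof}
Choose $C'$ with $\mathbb P\{Y_{ij}>C'\log d\}\le d^{-20}$, and put $U'=U\one_{\{Y\le C'\log d\}}$. Then $U'=U$ with probability at least $1-d^{-18}$. By Cauchy--Schwarz, $|\E U-\E U'|_{\op}\le vd^{-10}$.

Apply Theorem \ref{thm:bvh} to $W=\one_\Omega U'-p\E U'$, with $s=v\sqrt p$, $b=Cvn^{1/4}\log d$, and $t$ a large multiple of $b\sqrt{\log d}$. Since $n\ge\log^6d$, we have $t\le Cv\sqrt n\le Cv\sqrt{pd}$. Thus $\|W\|\le Cv\sqrt{pd}$ with probability at least $1-d^{-18}$. Divide by $p\sqrt N$.
\end{proof}

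\section{Proofs}

Lemmas \ref{lem:kkt} and \ref{lem:polar} are deterministic. Lemma \ref{lem:code} supplies the code, and Lemma \ref{lem:path} analyzes the regularization path for the matrix (\ref{eq:M}). We read $\omega Y/X$ as zero wherever $\omega Y=0$.

\begin{lemma}\label{lem:kkt}
Let $X$ solve (\ref{eq:pen}). There is $G$ with $|G|_{\op}\le1$ and $\langle G,X\rangle=|X|_*$ such that
\begin{equation}\label{eq:V}
\lambda\big(|X|_*-\langle G,Z\rangle\big)\le\langle\omega(1-Y/X),Z-X\rangle\qquad\text{for all }Z\in\Gamma.
\end{equation}
Moreover, for $0<u\le1/2$, the set $E=\Omega\cap\{Y\ge1,\ X\le u\}$ satisfies
\begin{equation}\label{eq:count}
\langle\omega,\one_E\rangle\le4u^2\lambda^2n .
\end{equation}
\end{lemma}

\begin{proof}
Since $f(X)<\infty$, we have $X_{ij}>0$ wherever $\omega_{ij}Y_{ij}>0$. So $f$ is differentiable at $X$, and (\ref{eq:V}) is the first-order condition, with $G$ a subgradient of the nuclear norm.

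Let $\nu=\langle\omega,\one_E\rangle$ and take $Z=X+\frac12\one_E$, which is in $\Gamma$ because $\alpha\ge1$. On $E$ we have $Y/X-1\ge1/(2u)$. Hence
\[
\frac{\nu}{2u}\le\lambda|\one_E|_*\le\lambda\sqrt{\min\{d_1,d_2\}}\,\sqrt{p\nu}=\lambda\sqrt{n\nu}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:polar}
In this lemma products are matrix products. Suppose $|G|_{\op}\le1$ and $\langle G,X\rangle=|X|_*$. Let $S$ have $k$ nonzero singular values, all equal. Suppose $(M-bS)S^T=0$ and $S^T(M-bS)=0$ for some $b>0$. Then
\[
\langle G,S\rangle\ge|S|_*-2\sqrt k\,|X-M|_F/b .
\]
\end{lemma}

\begin{proof}
Divide all matrices by $\sqrt N$ and use ordinary norms. Write the singular value decompositions $S=sUV^T$ and $X=\sum_i\sigma_iu_iv_i^T$, with $\sigma_i>0$. Then $MV=bsU$ and $M^TU=bsV$. The assumptions on $G$ force $Gv_i=u_i$ and $G^Tu_i=v_i$. Let $e=\|X-M\|_F$. Exchanging $M$ and $X$ changes each trace below by at most $\sqrt k\,e$, so
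\begin{align*}
2b\tr(S^TG)&=\tr(V^TM^TGV)+\tr(U^TGM^TU)\\
&\ge\sum_i\sigma_i\big(\|V^Tv_i\|^2+\|U^Tu_i\|^2\big)-2\sqrt k\,e\\
&\ge2\tr(U^TXV)-2\sqrt k\,e\ \ge\ 2bsk-4\sqrt k\,e.\qedhere
\end{align*}
\end{proof}

\begin{lemma}\label{lem:code}
If $n$ exceeds an absolute constant and $\tau\ge n^{-1/4}$, then $\cC$ can be chosen so that (\ref{eq:coded}) is a dark pair with
\[
q^2\le2\tau,\qquad|A|_*\le3n^{0.28},\qquad\rank A\le5n^{0.59}/\tau .
\]
\end{lemma}

\begin{proof}
Let $w(a)$ be the Hamming weight of $a$. On $R_1$, the matrix $H_a$ is a Hadamard matrix of order $2^{w(a)}$ with rows and columns repeated. Therefore
\[
\rank H_a=2^{w(a)},\quad|H_a|_*=\sqrt\kappa\,2^{w(a)/2},\quad|H_a|_{\op}=\sqrt\kappa\,2^{-w(a)/2}.
\]
Since $(-1)^{x_ty_t}$ has mean $1/2$, we also have $\langle J,H_a\rangle=\kappa2^{-w(a)}$.

Draw $\cC$ uniformly among the subspaces of size $1/\tau$ that contain $\bar1$. A word $a\notin\{0,\bar1\}$ belongs to $\cC$ with probability $(\tau^{-1}-2)/(2^\ell-2)\le2^{-\ell}/\tau$. By Markov's inequality and a union bound, some code satisfies
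\begin{equation}\label{eq:weights}
\sum_{a\in\cC\setminus\{0,\bar1\}}z^{w(a)}\le\frac4\tau\Big(\frac{1+z}2\Big)^\ell\qquad\text{for each }z\in\{\tfrac12,\sqrt2,2\}.
\end{equation}
We have $(1+\sqrt2)/2<2^{0.28}$ and $3/2<2^{0.59}$. So the cases $z=\sqrt2$ and $z=2$, inserted in (\ref{eq:coded}), give the bounds on $|A|_*$ and $\rank A$.

The fraction of $R_1$ occupied by $B$ is $b=\tau\sum_{a\in\cC}2^{-w(a)}$. Since $3/4<2^{-0.41}$, the case $z=1/2$ gives $\tau\le b\le2\tau$ for large $n$. The fraction occupied by $D$ is $(1-2^{-\ell})/2\in[1/4,1/2]$, which gives (D1). Next, $|H_{\bar1}|_{\op}\le\frac12\sqrt{8/n}$ gives (D2). Finally,
\[
\langle J,A\rangle\le\kappa(b+\tau)/2\le\kappa b=\langle Q,A\rangle\le\tau,\qquad q^2=4\kappa b\le2\tau.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:path}
There are constants $C_1,c_2,c_3$ such that the following holds for every sufficiently small constant $\theta$. Let $M$ be given by (\ref{eq:tau}) and (\ref{eq:M}), for any dark pair, and put
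\[
\lambda_-=C_1/\sqrt n,\qquad\lambda_+=c_2/\sqrt{n\tau}.
\]
With probability at least $1-C_\theta/d$, for all $\lambda\ge0$, every solution $X$ of (\ref{eq:pen}) satisfies:
\begin{itemize}
\item[(a)] if $\lambda\le\lambda_+$, then $|X|_*\ge c_3\sqrt{n\tau^3}$;
\item[(b)] if $\lambda_-\le\lambda\le\lambda_+$, then $|X-M|_F\ge c_3\tau/(4q)$;
\item[(c)] if $\lambda\ge\lambda_+$, then $|X-M|_F^2\ge c_\theta\min\{\delta^2,k/(n\tau)\}$;
\item[(d)] if $\lambda\le\lambda_-$, then $|X-M|_F\ge\theta$ or $|X|_*\ge c_\theta\sqrt n$.
\end{itemize}
Only $c_\theta$ and $C_\theta$ depend on $\theta$.
\end{lemma}

\begin{proof}
In this proof $c$ and $C$ do not depend on $\theta$. We will fix $C_1\geq1$, $c_2\le1$ and $c_3$ first, and then take $\theta\le c_2/16$ small.

\emph{The event.} Let $K$ be the set of entries that share a row or a column with $R_1$. It is disjoint from $R_2$. Define
\begin{gather*}
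P_1=\one_{D\cap\{Y\ge1\}},\qquad P_2=\one_{R_2\cap\{Y\ge1\}},\qquad Z^\circ=\beta J+\theta^2(\one_{R_2}-S),\\
U_0=Z^\circ+Y-2YZ^\circ/M,\qquad U_1=YZ^\circ/M^2-1 .
\end{gather*}
We have $\E P_1=\pi\one_D$ for a number $\pi\in[\tau/2,2\tau]$, and $\E P_2\in[\theta/4,2\theta]$ on $R_2$. By (\ref{eq:tau}), $Z^\circ\in\Gamma$ and $0\le Z^\circ/M\le6\theta\le1$. We work on the event that
\begin{gather}
\langle\omega\one_K,Y+\beta\rangle\le\langle J,A\rangle+3\theta\tau,\qquad\langle J,\omega U_0-\E U_0\rangle\le\theta^3/\sqrt n,\label{eq:E1}\\
\langle\omega,P_1\rangle\ge\tau/256,\qquad\langle\omega,P_2\rangle\ge\theta/128,\label{eq:E2}\\
|\omega(P_1-\pi\one_D)|_{\op}\le C\sqrt{\tau/n},\qquad|\omega U_1-\E U_1|_{\op}\le C\sqrt{\theta/(n\tau)},\label{eq:E3}\\
|\omega\one_{R_1}-\one_{R_1}|_{\op}\le C/\sqrt n,\qquad|\omega P_2-\E P_2|_{\op}\le C/\sqrt n.\label{eq:E4}
\end{gather}
Each quantity in (\ref{eq:E1}) and (\ref{eq:E2}) has variance at most $C/m$, and a violation requires a deviation of at least $c\theta^3/\sqrt n$ from its mean. By Chebyshev's inequality this has probability at most $C_\theta/d$.

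The other four bounds follow from Lemma \ref{lem:op}, with $v=\sqrt{2\tau}$, $C\sqrt{\theta/\tau}$, $1$ and $1$, respectively. For $U_1$, note that $M\ge\theta\tau$ gives, entrywise,
\[
\E U_1^2\le2+72\theta^2\big(1+1/(\theta\tau)\big)\le C\theta/\tau,\qquad|U_1|\le1+6Y/\tau,
\]
and that $\sqrt{\theta/\tau}\,n^{1/4}\ge1/\tau$ by (\ref{eq:tau}). The event does not depend on $\lambda$.

\emph{The intensity budget.} Let $\lambda\le\lambda_+$, so that $\lambda\le1$, and put $X_1=X\one_{R_1}$. Use (\ref{eq:V}) with $Z=X\one_{K^c}+\beta\one_K$. The sets $R_1$ and $K^c$ are complementary diagonal blocks, so $|X|_*\ge|X_1|_*+|X\one_{K^c}|_*$ and $|\one_K|_*\le2$. The left side of (\ref{eq:V}) is therefore at least $\lambda(|X_1|_*-2\beta)$. On the right side, use $(1-Y/X)(\beta-X)\le Y+\beta-X$. With (\ref{eq:E1}), $X\geq0$ and $2\beta\le\theta\tau$, this gives
\begin{equation}\label{eq:budget}
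\langle\omega,X_1\rangle+\lambda|X_1|_*\le\langle J,A\rangle+4\theta\tau\le2\tau .
\end{equation}

\emph{Part (a).} Let $u=\min\{1/2,\sqrt{\tau/n}/(64\lambda)\}$, with $u=1/2$ if $\lambda=0$. The right side of (\ref{eq:count}) is at most $\tau/512$. By (\ref{eq:E2}), (\ref{eq:E3}) and (\ref{eq:budget}),
\[
\frac{u\tau}{512}\le\langle\omega P_1,X\rangle\le C\sqrt{\tau/n}\,|X_1|_*+\pi\langle\omega,X_1\rangle\le C\sqrt{\tau/n}\,|X_1|_*+4\tau^2 .
\]
Since $\lambda\le\lambda_+$ and $\tau\le c_2$, we have $u\ge\tau/(64c_2)$. Fix $c_2=2^{-18}$, so that $4\tau^2\le u\tau/1024$. Then $|X_1|_*\ge cu\sqrt{n\tau}$. When $\lambda\ge n^{-1/2}$, the minimum defining $u$ is its second term. Hence, for a constant $c_3$,
\begin{equation}\label{eq:overfit}
|X_1|_*\ge c_3\sqrt{n\tau^3},\qquad\text{and}\qquad\lambda|X_1|_*\ge c_3\tau\ \text{ if }\lambda\ge n^{-1/2}.
\end{equation}
The first inequality proves (a).

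\emph{Part (b).} By (D2) and (\ref{eq:E4}), we may fix $C_1\ge1$ so that $|Q-\omega\one_{R_1}|_{\op}\le\lambda_-/2$. Then (\ref{eq:budget}), (\ref{eq:overfit}) and (D3) give
\[
\langle Q,X\rangle\le\langle\omega,X_1\rangle+\frac\lambda2|X_1|_*\le\langle Q,A\rangle+4\theta\tau-\frac{c_3\tau}2 .
\]
Take $\theta\le c_3/16$. Since $Q\ge0$, $X\ge0$ and $A\le M$,
\[
c_3\tau/4\le\langle Q,A-X\rangle\le\langle Q\one_{\{A>0\}},M-X\rangle\le q\,|M-X|_F .
\]

\emph{Part (c).} We may assume $|X-M|_F\le\theta\delta/16$, as otherwise we are done. Each row of $M-\theta\delta S$ is constant on the columns of $R_2$, and each column is constant on the rows of $R_2$. So Lemma \ref{lem:polar} applies with $b=\theta\delta$ and yields $\langle G,S\rangle\ge\sqrt k/8$. Also, for $\theta\le1/128$,
\[
|X|_*\ge\langle J,X\rangle\ge\theta\kappa-\theta/32\ge\theta/32\ge4\theta^2 .
\]
Consequently
\begin{equation}\label{eq:left}
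\langle G,Z^\circ\rangle\le2\theta^2-\theta^2\sqrt k/8\le|X|_*/2-\theta^2\sqrt k/8 .
\end{equation}
For $x,y>0$ we have $-1/x\le-2/y+x/y^2$. This gives $(1-Y/X)(Z^\circ-X)\le U_0+U_1X$ on $\Omega$, with equality where $Y=0$. Furthermore,
\[
\E U_0+(\E U_1)X=(1-Z^\circ/M)(M-X).
\]
Take $\theta$ so small that the second bound in (\ref{eq:E3}) is at most $\lambda_+/2$. Using (\ref{eq:E1}), we obtain
\[
\langle\omega(1-Y/X),Z^\circ-X\rangle\le|X-M|_F+\theta^3/\sqrt n+\lambda|X|_*/2 .
\]
Insert this and (\ref{eq:left}) in (\ref{eq:V}). The terms in $|X|_*$ cancel, and
\[
|X-M|_F\ge\lambda\theta^2\sqrt k/8-\theta^3/\sqrt n\ge\lambda_+\theta^2\sqrt k/16 .
\]

\emph{Part (d).} Let $u=2^{11}\theta$. For small $\theta$ we have $u\le1/2$ and $4u^2C_1^2\le\theta/256$. By (\ref{eq:count}), (\ref{eq:E2}) and (\ref{eq:E4}),
\[
8\theta^2=\frac{u\theta}{256}\le\langle\omega P_2,X\rangle\le\langle\E P_2,X\rangle+\frac{C|X|_*}{\sqrt n}\le4\theta^2+2\theta|X-M|_F+\frac{C|X|_*}{\sqrt n}.
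\]
If $|X-M|_F<\theta$, this forces $|X|_*\ge c\theta^2\sqrt n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
In both parts $n^{-1/2}\le\tau\le\alpha$. Let $t=0$ if $\tau=\beta$ and $t=\tau$ otherwise, and put $Z=tJ+(1-t/\alpha)M$. This is a convex combination of $M$ and $\alpha J$, so $Z\in\cS$. Also $Z\ge\tau$, $0\le Z-M\le t$ and $\rank Z\le\rank M+1$. For $X\in\Gamma$ with $f(X)<\infty$ and $\Delta=X-Z$, we have on $\Omega$
\begin{equation}\label{eq:g}
(1-Y/X)(Z-X)=\Big(\frac YZ-1\Big)\Delta-\frac{Y\Delta^2}{XZ}\le g(\Delta),\qquad g(\Delta):=\Big(\frac YZ-1\Big)\Delta-\frac{Y\Delta^2}{\alpha Z}.
\end{equation}
For fixed $\Delta\in\Gamma-Z$ we have $-Z\le\Delta\le\alpha$, and so $\Delta^2/\alpha-\Delta\le2Z$. Hence, entrywise,
\begin{equation}\label{eq:Eg}
\E g(\Delta)=-\Delta^2/\alpha+(1-M/Z)(\Delta^2/\alpha-\Delta)\le-\Delta^2/\alpha+2t .
\end{equation}

We next show that the nonnegative variable
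\[
\xi=\sup_{\Delta\in\Gamma-Z}\big\{\langle\omega,g(\Delta)\rangle-\E\langle\omega,g(\Delta)\rangle-\lambda|\Delta|_*\big\}
\]
has $\E\xi\le C/n$. Each entry of $g$ is Lipschitz on $[-\alpha,\alpha]$, with constant the corresponding entry of $L=1+3Y/Z$. Let $\epsilon$ be a matrix of independent signs. Symmetrization and contraction give
\[
\E\xi\le\E\sup_\Delta\{2\langle\epsilon\omega,g(\Delta)\rangle-\lambda|\Delta|_*\}\le\E\sup_\Delta\{2\langle\epsilon\omega L,\Delta\rangle-\lambda|\Delta|_*\}.
\]
The second step is contraction with an offset \cite{MZ}. It follows by applying, one entry at a time, the inequality
\[
\sup_{x,y}\{h(x)+h(y)+\phi(x_1)-\phi(y_1)\}\le\sup_{x,y}\{h(x)+h(y)+l(x_1-y_1)\},
\]
which holds for any $h$ and any $l$-Lipschitz $\phi$ by the symmetry between $x$ and $y$.

Lemma \ref{lem:op} applies to $\epsilon L$ with $v=C/\sqrt\tau$. So for large $C_0$ we have $2|\epsilon\omega L|_{\op}\le\lambda$ with probability at least $1-d^{-10}$, and then the last supremum is zero. It is always at most $2\alpha|\omega L|_F$, and $\E|\omega L|_F^2\le C/(p\tau)\le Cd$. By Cauchy--Schwarz, $\E\xi\le Cd^{-4}\le C/n$.

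For $X=\widehat M_\lambda$, combine (\ref{eq:V}), (\ref{eq:g}) and (\ref{eq:Eg}) to get
\begin{equation}\label{eq:basic}
|\Delta|_F^2/\alpha\le2t+\xi+\lambda\big(|\Delta|_*+|Z|_*-|X|_*\big).
\end{equation}
The bracket is at most $2|Z|_*\le2\alpha\sqrt r$. For $X=\widehat M$, the first-order condition on $\cS$ gives $0\le\langle\omega,g(\Delta)\rangle$. So (\ref{eq:basic}) holds with the bracket replaced by $|\Delta|_*\le2\alpha\sqrt r$. In both cases
\[
\E|\Delta|_F^2\le C\big(t+1/n+\sqrt{\rho/\tau}\big)\le C\psi .
\]
Since $|X-M|_F^2\le2|\Delta|_F^2+2\alpha t$, part 1 follows.

For part 2 we use the decomposition of \cite{RFP}. Let $\Delta''$ be $\Delta$ projected on the left and right onto the orthogonal complements of the column and row spaces of $Z$, and let $\Delta'=\Delta-\Delta''$. Then $\rank\Delta'\le2(r+1)$, $|\Delta'|_F\le|\Delta|_F$ and $|X|_*\ge|Z|_*+|\Delta''|_*-|\Delta'|_*$. The bracket in (\ref{eq:basic}) is thus at most $2|\Delta'|_*\le4\sqrt r\,|\Delta|_F$. It follows that $|\Delta|_F^2\le C(t+\xi+\lambda^2r)$, whose expectation is at most $C(t+1/n+\rho/\tau)\le C\psi_0$.
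\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Fix $\theta$ as in Lemma \ref{lem:path}, small enough that also $c_3\theta^{-3}>\alpha$. Let $\gamma=1/3,\ 1/2,\ 1/5,\ 1/3$ in rows $1,2,3,4$, respectively. Put $\tau_0=\max\{\beta,\rho^\gamma\}$, and let $\tau$ be the power of two in $[\theta^{-2}\tau_0,2\theta^{-2}\tau_0)$. Since $\rho^\gamma\ge n^{-1/2}$, condition (\ref{eq:tau}) holds for small $c_0$. Moreover $d\ge n\ge1/c_0$ is then as large as we need.

In rows 1 and 2 use the coded pair. Their conditions read $r\ge n^{3/5}$ and $r\ge n^{3/4}$, and give $\tau\ge n^{-2/15}$ and $\tau\ge n^{-1/8}$, so Lemma \ref{lem:code} applies. In rows 3 and 4 use the flat pair.

\emph{Rows 1 and 3.} Here $\varphi=\sqrt{\rho/\tau_0}$. Take $\delta=\frac12(\rho/\tau)^{1/4}$, and let $k$ be the largest power of two not exceeding $\sqrt{rn\tau}=n\sqrt{\rho\tau}$. Then $1\le k\le n/8$, $\delta^2k\le r$, and $\min\{\delta^2,k/(n\tau)\}\ge c\varphi$. Also
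\[
|M|_*\le3\theta\sqrt r+|A|_*\le\sqrt r,
\]
because $|A|_*\le3n^{0.28}\le\sqrt r/2$ in row 1 and $|A|_*\le\theta$ in row 3. So $M\in\cS$.

\emph{Rows 2 and 4.} Here $\varphi=\rho/\tau_0$. Take $\delta=1/2$, and let $k$ be the largest power of two not exceeding $r/4$. Again $1\le k\le n/8$ and $\min\{\delta^2,k/(n\tau)\}\ge c\varphi$. Also
\[
\rank M\le2+k+\rank A\le r,
\]
because $\rank A\le5n^{0.715}\le r/4$ in row 2 and $\rank A=1$ in row 4. So $M\in\cS_0$.

In rows 1 and 2 we have $\tau^2/q^2\ge\tau_0/2\ge\varphi/2$, and in rows 3 and 4 we have $\tau^2/q^2\ge\tau_0^2\ge\varphi$. Parts (b) and (c) of Lemma \ref{lem:path} therefore give $|X-M|_F^2\ge c\varphi$ for every solution $X$ with $\lambda\ge\lambda_-$. By part (d), the same holds for $\lambda\le\lambda_-$ unless $|X|_*\ge c_\theta\sqrt n$. This proves the last assertion of the theorem. In the remaining case, for small $c_0$,
\[
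|X-M|_F^2\ge\frac{|X-M|_*^2}{\min\{d_1,d_2\}}\ge\frac{(c_\theta\sqrt n-\alpha\sqrt r)^2}{\min\{d_1,d_2\}}\ge cp ,
\]
which completes the proof of (\ref{eq:lower}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:con}]
Use the construction of row 3 with $\gamma=1/3$ in place of $1/5$. As before $M\in\cS$, and now $\min\{\delta^2,k/(n\tau)\}\ge c\psi$. A solution $\widehat M$ of (\ref{eq:con}) solves (\ref{eq:pen}) for some $\lambda\ge0$. On the event of Lemma \ref{lem:path}, $\lambda\le\lambda_+$ would imply
\[
|\widehat M|_*\ge c_3\sqrt{n\tau^3}\ge c_3\theta^{-3}\sqrt r>\alpha\sqrt r ,
\]
which is impossible. So $\lambda>\lambda_+$, and part (c) gives the claim.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
We may assume $\rho\le1/2$, since the MSE never exceeds $\alpha^2$. The modified counts are Poisson with mean $M+J$. This matrix has entries in $[1,\alpha+1]$, satisfies $|M+J|_*\le(\alpha+1)\sqrt r$, and has rank at most $\rank M+1$. Apply Theorem \ref{thm:upper} with $(\alpha+1,1,r+1)$ in place of $(\alpha,\beta,r)$. In both parts $\tau=1$.
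\end{proof}

\end{document}
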